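# A Łojasiewicz Theorem for Monotone Games: Finite Length and Last Iterates Faster than 1/T

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent on an analytic function travels a finite distance, at a rate determined by one exponent. Games have no decreasing objective and their iterates rotate, so the known rates are much weaker. We show that this gap disappears for monotone games. On every analytic or subanalytic monotone problem in finite dimension, the iterates of extragradient, optimistic gradient and proximal point have finite length, and the last-iterate residual is $O(T^{-1-\delta})$ for some $\delta>0$. The same holds for LookAhead on smooth problems and for averaged fixed-point iterations. Up to logarithms, our rates are the squares of those known under a Hölder error bound, and their exponent is optimal. The proof splits the trajectory into frequency bands. The algorithm damps the high frequencies, and a new inequality shows that the game itself damps the low ones. The conclusion fails for $C^\infty$ games, even in the plane.

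## 1 Introduction

Monotone variational inequalities (VIs) are the standard model for equilibrium computation. They include convex–concave saddle-point problems, monotone multi-player games and the optimality conditions of conic programs. Their vector fields rotate, so gradient descent may diverge. Extragradient (Korpelevich, 1976), optimistic gradient (Popov, 1980) and LookAhead (Zhang et al., 2019; Chavdarova et al., 2021) are used to damp this rotation.

Sanyal, Sidahmed, Burkholz and Chavdarova (2026) study this damping one frequency at a time, and tune LookAhead to the dominant mode. Their viewpoint also shows where the difficulty lies. A rotation of small frequency $\omega$ contracts by only $1-\Theta(\omega^2)$ per iteration, whereas a potential mode of the same size contracts by $1-\Theta(\omega)$. Slow rotations are the reason why the worst-case last-iterate rate is $1/\sqrt T$ in games and $1/T$ in minimization.

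That worst case uses a different bilinear game for each horizon $T$. A fixed bilinear game has a smallest nonzero frequency, and convergence is eventually linear. A fixed nonlinear game, however, may reveal slower and slower rotations as the iterates approach a degenerate equilibrium. This raises two questions:

> *(1) Can slow rotations keep the iterates of a fixed game circling over an infinite distance?*
>
> *(2) Are games asymptotically slower than minimization problems of the same degeneracy?*

For analytic monotone games, we show that they cannot, and that the rates agree up to logarithms. Monotonicity makes an undamped rotation rigid, so that its frequency cannot change from one place to the next. Analyticity forces a vanishing frequency to follow a power law, and hence to change. Therefore slow rotations must be damped.

**Contributions.**

1. We prove an inequality that bounds the rotation of a subanalytic monotone operator by its dissipation (Theorem 1). It takes the place of the Łojasiewicz gradient inequality and needs no potential.
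2. We deduce finite length and sharp last-iterate exponents for five standard methods, run with constant hyperparameters (Theorem 2). With error-bound exponent $\beta\in(0,1)$, and omitting logarithms:

| | Residual | Distance to limit | Finite length |
|---|---|---|---|
| Games, previously | $T^{-1/(2-2\beta)}$ | $T^{-\beta/(2-2\beta)}$ | if $\beta>1/2$ |
| **Games, this work** | $T^{-1/(1-\beta)}$ | $T^{-\beta/(1-\beta)}$ | always |
| Convex minimization | $T^{-1/(1-\beta)}$ | $T^{-\beta/(1-\beta)}$ | always |

3. We show that the new exponents are optimal, and that the old ones are optimal if only the error bound is assumed (Section 4).

**Additional insights.**

- Optimistic gradient has bounded dynamic regret in these games.
- Douglas–Rachford splitting has residual $O(T^{-1-\delta})$ on every semidefinite program with a primal–dual solution.

**Related works.** The worst-case last-iterate rate of extragradient is $\Theta(1/\sqrt T)$ (Golowich et al., 2020; Gorbunov et al., 2022; Cai et al., 2022). Modified algorithms reach $O(1/T)$ by anchoring (Yoon and Ryu, 2021) and $o(1/T)$ by momentum (Boţ et al., 2025). A Lipschitz error bound gives linear convergence (Tseng, 1995). The first row of the table follows from the Hölder error-bound analysis of Luque (1984), which Borwein, Li and Tam (2017) developed for averaged and semialgebraic iterations.

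Finite length for analytic gradient flows is due to Łojasiewicz (1984). Kurdyka (1998) extended it to definable functions, and Absil et al. (2005) and Attouch and Bolte (2009) to algorithms. For convex minimization it holds without analyticity (Daniilidis et al., 2015). All these results use an objective function.

Three earlier ideas lie behind our proof. Dafermos and Slemrod (1973) showed that contraction semigroups act as isometries on their limit sets. Bénilan and Crandall (1981) obtained a $1/t$ bound for flows of operators that are exactly homogeneous of degree other than one, by comparing a solution with a rescaled copy. Subanalytic operators have no such symmetry, and we obtain an approximate one by selecting a curve of worst cases, as Kurdyka does.

## 2 Preliminaries

**Notation.** $|\cdot|$ is the Euclidean norm on $\mathbb R^d$. For a closed convex set $D$, we write $\Pi_D$ for the projection and $N_D$ for the normal cone. For $p=(x,v)\in\mathbb R^d\times\mathbb R^d$, put $Q(p)=\langle x,v\rangle$.

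**Definition 2.1 (Monotone operator).** An operator $A:\mathbb R^d\rightrightarrows\mathbb R^d$ is *monotone* if $Q(p-p')\ge0$ for all $p,p'$ in its graph. We call $Q(p-p')$ the *dissipation* between $p$ and $p'$.

Throughout, $A$ is monotone, its graph is closed, and $Z^\star=A^{-1}(0)$ is nonempty. The *residual* is $\operatorname{res}(z)=\operatorname{dist}(0,A(z))$. A VI with vector field $F$ and domain $D$ corresponds to $A=F+N_D$.

**Definition 2.2 (Subanalytic operator).** $A$ is *subanalytic* if its graph is a subanalytic set.

This holds for every semialgebraic operator. It also holds for $F+N_D$ when $F$ is real analytic and $D$ is semialgebraic. Appendix A lists the facts we use.

**Definition 2.3 (Error-bound exponent).** For $z^\star\in Z^\star$, let
$$\phi(\nu)=\max\{\operatorname{dist}(z,Z^\star):\ |z-z^\star|\le1,\ \operatorname{res}(z)\le\nu\}.$$
We call $\beta\in(0,1)$ an *error-bound exponent* at $z^\star$ if $\phi(\nu)=O(\nu^\beta)$ as $\nu\to0$.

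A subanalytic operator has such an exponent at every zero (Appendix A).

**Optimization methods.** We consider the following methods.

- **Proximal point (PP).** $A$ is maximal monotone, $\gamma>0$, and $z_{t+1}=(I+\gamma A)^{-1}z_t$.
- **Krasnosel'skiĭ–Mann (KM).** $A=I-N$ with $N$ nonexpansive, $\alpha\in(0,1)$, and $z_{t+1}=(1-\alpha)z_t+\alpha N(z_t)$.
- **Extragradient (EG) and optimistic gradient (OG).** $A=F+N_D$ with $F$ monotone and $L$-Lipschitz, $y_{-1}=z_0\in D$, and
$$y_t=\Pi_D(z_t-\gamma G_t),\qquad z_{t+1}=\Pi_D(z_t-\gamma F(y_t)).$$
 EG uses $G_t=F(z_t)$ with $\gamma L<1$. OG uses $G_t=F(y_{t-1})$ with $\gamma L\le1/3$.
- **LookAhead (LA).** $A=F$ is monotone, $L$-Lipschitz and $C^2$, and $z_{t+1}=(1-\alpha)z_t+\alpha(I-\gamma F)^k(z_t)$, where $\alpha\in(0,1)$ and
$$(1-\alpha)k\big(1-(k\gamma L/2)^2\big)>1.\tag{1}$$

The Lipschitz bound is needed only on a convex set containing the points where $F$ is evaluated.

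Condition (1) holds for small $\gamma$ exactly when $\alpha<1-1/k$, which is the range identified by Sanyal et al. We do not use their convergence theorem, because its step-size range is too large. For $k=2$ and $\alpha=1/10$ it allows $\gamma L\le4$, yet $F(z)=z$ and $\gamma=3$ give $z_{t+1}=1.3z_t$.

## 3 Rotation versus Dissipation: Last Iterates in Monotone Games

We first isolate what the five methods have in common.

**Definition 3.1 (Damped orbit).** A sequence $(z_t,v_t)$ in the graph of $A$ is a *damped orbit* if there are $\lambda>0$, $C\ge1$ and a nonincreasing sequence $e_t\ge|v_t|$ such that, with $\Delta_t=e_t^2-e_{t+1}^2$,
$$|z_{t+1}-z_t+\lambda v_t|^2+|v_{t+1}-v_t|^2\le C\Delta_t,\tag{D1}$$
$$e_t^2\le C(|v_t|^2+\Delta_t),\tag{D2}$$
$$|z_{t+1}-\zeta|^2+C^{-1}|v_t|^2\le|z_t-\zeta|^2+C\Delta_t\quad\text{for all }\zeta\in Z^\star.\tag{D3}$$

**Lemma 1.** *Each of PP, KM, EG, OG and LA generates a damped orbit (for PP, from $t=1$).*

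The proof is in Appendix B.3.

*Interpretation.* By (D1), every change of velocity is paid for by a decrease of $e_t^2$. During $T$ steps of comparable speed, this suppresses frequencies well above $1/\sqrt T$. The frequencies between $1/T$ and $1/\sqrt T$ require the next result.

**Theorem 1 (Rotation–dissipation inequality).** *Let $A$ be monotone and subanalytic with $0\in A(0)$, and let $\eta\in(0,1)$. There are $K,\theta>0$ with the following property. Suppose that $\nu>0$ and $\nu^{1-\eta}\le r\le\rho\le1$, and that four graph points $p_i=(x_i,v_i)$ satisfy*
$$|v_i|\le\nu,\qquad|x_i-x_j|\le r,\qquad|x_i|\le\rho.$$
*Then*
$$|\langle v_1-v_2,x_3-x_4\rangle|\le K\Big(\frac\rho r\max_{i,j}Q(p_i-p_j)+\frac r\rho\max_iQ(p_i)+r\nu^{1+\theta}\Big).\tag{2}$$

*Proof sketch.* Otherwise there is a curve of violating configurations, parametrized by $\nu\to0$. Along it, the velocities scale like $\nu$ and the mutual distances like $\nu^a$ with $a\le1-\eta$. Monotonicity between two nearby configurations forces these exponents to agree. Appendix B.1 gives the proof.

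*Interpretation.* On a mode $\epsilon+i\omega$ with $r\approx\rho$, the left side of (2) has order $\omega r^2$ and the dissipation has order $\epsilon r^2$. So the inequality says that $\epsilon\gtrsim\omega$ for slow rotations, meaning those with frequency $\nu/r\le\nu^\eta$. The case $r\ll\rho$ covers small oscillations around a drifting center.

### 3.1 Last-iterate convergence

**Theorem 2.** *Let $A$ be monotone and subanalytic. Every damped orbit converges to some $z^\star\in Z^\star$ and has finite length:*
$$\sum_t|z_{t+1}-z_t|<\infty.$$
*If $\beta\in(0,1)$ is an error-bound exponent at $z^\star$, then*
$$\operatorname{res}(z_T)\le e_T=O\Big(\big(\tfrac{\log T}{T}\big)^{\frac1{1-\beta}}\Big),\qquad|z_T-z^\star|=O\Big(\big(\tfrac{\log T}{T}\big)^{\frac\beta{1-\beta}}\Big).$$
*The constants depend only on $A,z^\star,\beta,\lambda,C$ and a bound on $|z_0-z^\star|+e_0$. In particular, $\operatorname{res}(z_T)=O(T^{-1-\delta})$ for some $\delta>0$.*

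*Proof sketch.* Suppose that the speed stays near $\nu$ for $T$ steps. The iterates are then within $\rho\approx\nu^\beta$ of $z^\star$. Split the mean squared speed $\nu^2$ into dyadic frequency bands. The high bands are negligible by (D1). By Theorem 1, each low band carries at most about $\nu\rho/T$. Hence $T\lesssim(\rho/\nu)\log(1/\nu)$. Appendix B.2 gives the proof.

### 3.2 Consequences

**Corollary 1 (Gap and dynamic regret).** *Let $D$ be compact, let $F+N_D$ be subanalytic, and put $\mathcal G(z)=\max_{y\in D}\langle F(z),z-y\rangle$. Then EG and OG satisfy $\mathcal G(z_T)+\mathcal G(y_T)=O(T^{-1-\delta})$ for some $\delta>0$.*

*Proof.* We have $\mathcal G(z)\le\operatorname{diam}(D)\operatorname{res}(z)$, and $\mathcal G$ is Lipschitz on $D$. Appendix B.3 shows that $|y_t-z_t|=O(e_t)$. ∎

Suppose that $D$ is a product of strategy sets and each player's loss is convex in their own action. Then $\mathcal G(y_t)$ bounds the gain from best responding in round $t$. Players who all use OG therefore have bounded dynamic regret. For general smooth monotone games, Cai and Zheng (2023) obtain $O(\log T)$ with an anchored method.

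**Corollary 2 (Splitting methods).** *Every subanalytic averaged map on $\mathbb R^d$ with a fixed point has orbits of finite length, with fixed-point residual $O(T^{-1-\delta})$.*

This is the KM case of Theorem 2. It applies to Douglas–Rachford splitting on any semidefinite program with a KKT point, without strict complementarity. For Douglas–Rachford in infinite dimension, the exponent $1/2$ cannot be improved (Davis and Yin, 2016).

## 4 Sharpness: Planar Case Study

By Appendix A, near $0$ the function $\phi$ either vanishes or satisfies $\phi(\nu)\sim c\nu^{\beta^\star}$. When $\beta^\star<1$ and the solution is unique, this exponent determines the rate.

**Proposition 1.** *Let $A$ be maximal monotone and subanalytic, with a unique zero $z^\star$ and $\beta^\star<1$. Then PP satisfies*
$$T^{-1/(1-\beta^\star)}\lesssim\sup_{|z_0-z^\star|\le1}\operatorname{res}(z_T)\lesssim(\log T/T)^{1/(1-\beta^\star)}.$$

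Both sources of damping in Theorem 2 are needed. Identify $\mathbb R^2$ with $\mathbb C$. The polynomial field $F(z)=(i+|z|^2)z$ is monotone, but the flow $\dot z=-F(z)$ has speed of order $t^{-1/2}$ and infinite length. So the theorem has no direct continuous-time analogue. Nor can smoothness or an error bound replace subanalyticity.

**Proposition 2.** *There are monotone Lipschitz fields $F$ on $\mathbb R^2$, with unique zero $0$, on which PP with $\gamma=1$ and any $z_0\ne0$ behaves as follows.*

1. *$F$ is $C^\infty$, the orbit has infinite length, and $\limsup_TT|F(z_T)|=\infty$.*
2. *For any prescribed $\beta\in(0,1)$, $F$ is $C^1$ with error-bound exponent $\beta$. For infinitely many $T$, we have $|F(z_T)|\gtrsim T^{-1/(2-2\beta)}$ and $|z_T|\gtrsim T^{-\beta/(2-2\beta)}$.*

These fields are almost pure rotations on a sequence of widely separated annuli. Appendix C proves both propositions.

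## 5 Discussion

On a fixed analytic monotone game, rotation does not affect the exponent of convergence. Any admissible constant hyperparameters remove the fast modes, and the slow modes supply their own damping.

The result has three limitations. We do not know whether the logarithm is necessary. The constants are not explicit, and the worst-case lower bound shows that they must depend on the game. For LA, we do not claim that the step-size condition (1) is sharp.

## A Extended Preliminaries

We call a set or function *definable* if it is globally subanalytic. Semialgebraic sets are definable, and so is the intersection of a subanalytic set with a bounded box. We use three standard facts (see van den Dries and Miller, 1996).

- **(S1)** Sets described by first-order formulas involving definable sets are definable. A definable subset of $\mathbb R$ is a finite union of points and intervals.
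- **(S2)** A definable family of nonempty sets has a definable selection.
- **(S3)** For small $s>0$, a definable function $f(s)$ equals a convergent Puiseux series $\sum_{n\ge n_0}c_ns^{n/q}$, with $n_0\in\mathbb Z$ and $q\in\mathbb N$.

If $A$ is subanalytic, then $\phi$ is definable. It tends to $0$ because the graph is closed. By (S3), either $\phi$ vanishes near $0$ or $\phi(\nu)\sim c\nu^{\beta^\star}$ with $\beta^\star>0$. In both cases an error-bound exponent exists.

Now let $f$ be definable and vector valued, with $f(s)=O(s^m)$ for a rational $m$. The function $g(s)=s^{-m}f(s)$ is bounded, so $sg'(s)\to0$ by (S3). Integrating $g'$ gives
$$f((1-h)s)=(1-h)^mf(s)+o(hs^m)\quad\text{as }s\to0,\tag{3}$$
uniformly in $h\in(0,1/2]$.

## B Missing Proofs of Section 3

### B.1 Proof of Theorem 1

Let $B(p,p')=\langle x,v'\rangle+\langle x',v\rangle$, so that $Q(p+p')=Q(p)+B(p,p')+Q(p')$. Any four points satisfy
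$$B(P_1-P_2,P_3-P_4)=Q(P_1-P_4)+Q(P_2-P_3)-Q(P_1-P_3)-Q(P_2-P_4).\tag{4}$$

Decreasing $\eta$ strengthens the theorem, so assume that $\eta$ is rational. A *configuration* is a tuple $(\nu,r,\rho,p_1,\dots,p_4)$ satisfying the hypotheses. The set of configurations is definable. Write $x_{ij}=x_i-x_j$, and similarly $v_{ij}$ and $p_{ij}$. Define the normalized rotation and dissipation
$$W=\frac{|\langle v_{12},x_{34}\rangle|}{r\nu}\le2,\qquad X=\max_{i,j}\Big\{\frac{\rho\,Q(p_{ij})}{r^2\nu},\ \frac{Q(p_i)}{\rho\nu}\Big\}.$$
Call a configuration *$\epsilon$-bad* if $X\le\epsilon$ and $W\ge45\epsilon/\eta$. Let $\nu_0(\epsilon)$ be the infimum of $\nu$ over $\epsilon$-bad configurations, or $1$ if there are none.

**Step 1: $\nu_0(\epsilon)>0$ for every $\epsilon>0$.** Suppose not. By (S1) and (S2), there is a definable curve of $\epsilon$-bad configurations parametrized by $\nu=s\in(0,s_0)$. By (S3), $r\sim c_1s^a$ and $\rho\sim c_2s^b$, where $c_1,c_2>0$ and
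$$0\le b\le a\le1-\eta.$$

Unprimed quantities are evaluated at $s$. Put
$$h=\frac r{2\rho}\le\frac12,\qquad U=hr\nu,\qquad p_i'=p_i((1-h)s),\qquad d_i=p_i-p_i'.$$
Let $\kappa_m=1-(1-h)^m$. Then $0\le\kappa_b\le\kappa_a\le h$, and
$$h-\kappa_a\ge(1-h)\big((1-h)^{-\eta}-1\big)\ge\eta h/2.\tag{5}$$
Apply (3) to $v_i$, $x_i$ and $x_{ij}$, with $m=1$, $b$ and $a$ respectively. As $s\to0$,
$$d_i=\big(\kappa_bx_i+o(h\rho),\ hv_i+o(h\nu)\big),\qquad d_i-d_j=\big(\kappa_ax_{ij}+o(hr),\ hv_{ij}+o(h\nu)\big).\tag{6}$$

We have $h^2\rho\nu=U/2$ and $r^2\nu/\rho=2U$. The bound $X\le\epsilon$, monotonicity and (6) therefore give
$$Q(d_i)\le\tfrac12\epsilon U+o(U),\qquad Q(p_{ij})\le2\epsilon U,\qquad Q(d_i-d_j)\ge-o(U).$$
Since $r^2\nu/\rho$ is asymptotic to a multiple of a positive power of $s$, we also have $Q(p'_{ij})\le2\epsilon U+o(U)$.

The quadrilateral identity for the quadratic form $Q$ reads
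$$Q(p_i-p_j')+Q(p_j-p_i')=Q(p_{ij})+Q(p'_{ij})+Q(d_i)+Q(d_j)-Q(d_i-d_j).$$
Both terms on the left are nonnegative by monotonicity. Hence the dissipation between any two of the eight points $p_i,p_i'$ lies in $[0,\,5\epsilon U+o(U)]$. By (4),
$$|B(d_1-d_2,p_{34})|\le20\epsilon U+o(U),\qquad|B(p_{12},p_{34})|\le4\epsilon U.$$
On the other hand, (6) gives
$$B(d_1-d_2,p_{34})=\kappa_aB(p_{12},p_{34})+(h-\kappa_a)\langle v_{12},x_{34}\rangle+o(U).$$
Using (5) and $\kappa_a\le1/2$, we obtain $\frac\eta2WU\le22\epsilon U+o(U)$. Thus $W\le44\epsilon/\eta+o(1)$, which contradicts $W\ge45\epsilon/\eta$.

**Step 2: uniformity.** The function $\nu_0$ is definable and positive. By (S3), there are $\theta,\epsilon_0>0$ with $\nu_0(\epsilon)>\epsilon^{1/\theta}$ for $0<\epsilon\le\epsilon_0$.

Given a configuration, take $\epsilon=\max\{X,\nu^\theta\}$. If $\epsilon\le\epsilon_0$, then $\nu<\nu_0(\epsilon)$, so the configuration is not $\epsilon$-bad and $W<45\epsilon/\eta$. If $\epsilon>\epsilon_0$, then $W\le2\epsilon/\epsilon_0$. Multiplying by $r\nu$ gives (2) with $K=\max\{45/\eta,\,2/\epsilon_0\}$. ∎

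### B.2 Proof of Theorem 2

Implicit constants depend only on the data listed in the theorem.

**Step 1: convergence.** By (D3), $|z_t-\zeta|^2+Ce_t^2$ is nonincreasing for each $\zeta\in Z^\star$, and $\sum|v_t|^2<\infty$. By (D2), $\sum e_t^2<\infty$. So the orbit is bounded and has a cluster point $z^\star$, which lies in $Z^\star$. Taking $\zeta=z^\star$ shows that $z_t\to z^\star$ and $\sum e_t^2\lesssim1$. Translate so that $z^\star=0$.

Taking $\zeta$ nearest to $z_t$ gives $|z_t|\le2\operatorname{dist}(z_t,Z^\star)+\sqrt Ce_t$. By compactness and closedness of the graph, the right side is at most $1$ once $e_t$ is small. The error bound then yields
$$|z_t|\le C_0e_t^\beta\quad\text{whenever }e_t\text{ is small enough}.\tag{7}$$

**Step 2: one level of the residual.** Fix a small $\nu>0$. The indices with $e_t\in(\nu/2,\nu]$ are consecutive. Renumber time so that they are $0,\dots,T-1$. We claim that
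$$T\lesssim\nu^{\beta-1}\log(1/\nu).\tag{8}$$
We may assume that $T\ge\nu^{\beta-1}\log(1/\nu)$. Below, $o(\cdot)$ refers to $\nu\to0$.

Write $p_t=(z_t,v_t)$ and $u_t=z_t-z_{t+1}=\lambda v_t+\xi_t$. For all $t\ge0$, we have $|v_t|\le\nu$, $|z_t|\le C_0\nu^\beta$ and $|u_t|\le C_1\nu$, where $C_1=\lambda+\sqrt C\ge1$. Summing (D1), (D3) and (D2), respectively, gives
$$\sum_{t\ge0}\big(|\xi_t|^2+|u_{t+1}-u_t|^2\big)\lesssim\nu^2,\qquad\sum_{t\ge0}|u_t|^2\lesssim\nu^{2\beta},\qquad\frac1T\sum_{t<T}|u_t|^2\ge c_0\nu^2\tag{9}$$
for some $c_0>0$. The last bound uses that $T$ is large.

**Step 3: total dissipation.** We show that for every integer $\sigma\ge1$,
$$\sum_{t\ge0}Q(p_t-p_{t+\sigma})\lesssim\sigma^2\nu^2,\qquad\sum_{t<3T}Q(p_t)\lesssim\nu^{2\beta}+\nu^{1+\beta}\sqrt T.\tag{10}$$
Put $w_t=z_t-z_{t+\sigma}$, so that $|w_t|\lesssim\sigma\nu$. By (9) and the triangle inequality in $\ell^2$,
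$$\sum_t|w_t-w_{t+1}|^2\lesssim\sigma^2\nu^2,\qquad\sum_t|w_t-w_{t+\sigma}|^2\lesssim\sigma^4\nu^2.\tag{11}$$
Since $\lambda(v_t-v_{t+\sigma})=w_t-w_{t+1}-\xi_t+\xi_{t+\sigma}$,
$$\begin{aligned}\lambda Q(p_t-p_{t+\sigma})={}&\tfrac12\big(|w_t|^2-|w_{t+1}|^2+|w_t-w_{t+1}|^2\big)\\&+\big(\langle\xi_{t+\sigma},w_{t+\sigma}\rangle-\langle\xi_t,w_t\rangle\big)+\langle\xi_{t+\sigma},w_t-w_{t+\sigma}\rangle.\end{aligned}$$
Sum over any initial range of $t$. The first group contributes $O(\sigma^2\nu^2)$ by telescoping and (11). The second telescopes to at most $2\sigma$ terms of size $O(\sigma\nu^2)$. The last contributes $O(\sigma^2\nu^2)$ by Cauchy–Schwarz, (9) and (11). This proves the first bound in (10).

The second follows from (9), Cauchy–Schwarz and
$$\lambda Q(p_t)=\tfrac12\big(|z_t|^2-|z_{t+1}|^2+|u_t|^2\big)-\langle\xi_t,z_t\rangle.$$

**Step 4: frequency bands.** For $\tau$ a power of two, let $u_t^\tau=(z_t-z_{t+\tau})/\tau$ be the velocity averaged over $\tau$ steps. Put
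$$E(\tau)=\frac1T\sum_{t<T}|u_t^\tau|^2,\qquad S(\tau)=\frac1T\sum_{t<T}|u_t^\tau-u_{t+\tau}^\tau|^2.$$
Since $u_t^{2\tau}=\frac12(u_t^\tau+u_{t+\tau}^\tau)$, the parallelogram law gives
$$E(\tau)-E(2\tau)\le\tfrac14S(\tau)+C_1^2\nu^2\tau/T.$$

Let $\bar\tau$ be the least power of two with $(2C_0\nu^\beta/\bar\tau)^2\le c_0\nu^2/2$. Then $E(\bar\tau)\le c_0\nu^2/2$ and $\bar\tau\asymp\nu^{\beta-1}=o(T)$. Also $E(1)\ge c_0\nu^2$ by (9). Summing over powers of two gives
$$2c_0\nu^2\le\sum_{\tau<\bar\tau}S(\tau)+o(\nu^2).\tag{12}$$

Put $\eta=(1-\beta)/3$.

*High frequencies: $\tau<\nu^{-\eta}$.* By (11), $S(\tau)\lesssim\tau^2\nu^2/T$. Since $T\ge\nu^{-3\eta}$, these bands contribute $O(\nu^{2+\eta})$ in total.

*Low frequencies: $\nu^{-\eta}\le\tau<\bar\tau$.* Set
$$r=2C_1\nu\tau,\qquad\rho=\max\{C_0\nu^\beta,\ C_1\nu\bar\tau\}\asymp\nu^\beta.$$
Then $\nu^{1-\eta}\le r\le\rho\le1$. So Theorem 1 applies to any four orbit points with indices in $[t,t+2\tau]$. We have
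$$\tau^2|u_t^\tau-u_{t+\tau}^\tau|^2=\sum_{s<\tau}\big\langle u_{t+s}-u_{t+s+\tau},\ (z_t-z_{t+\tau})-(z_{t+\tau}-z_{t+2\tau})\big\rangle.$$
Substitute $u=\lambda v+\xi$. Each summand becomes $\lambda$ times a difference of two inner products of the form in (2), plus an error of at most $r(|\xi_{t+s}|+|\xi_{t+s+\tau}|)$.

Fix $s$, bound the maxima in (2) by sums, and average over $t<T$. All indices are $t$ plus fixed offsets in $[0,2\tau]$, so (9) and (10) apply. The average of the summand is at most a constant times
$$\frac\rho r\cdot\frac{\tau^2\nu^2}T+\frac r\rho\cdot\frac{\rho^2+\rho\nu\sqrt T}T+r\nu^{1+\theta}+\frac{r\nu}{\sqrt T}.$$
Summing over $s$ and dividing by $\tau^2$ gives
$$S(\tau)\lesssim\frac{\nu\rho}T+\frac{\nu^2}{\sqrt T}+\nu^{2+\theta}.$$

There are $O(\log(1/\nu))$ bands, so (12) yields
$$\nu^2\lesssim\frac{\nu^{1+\beta}\log(1/\nu)}T+o(\nu^2).$$
This proves (8) for all $\nu$ below some threshold $\nu_1$.

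**Step 5: conclusion.** Return to the original time index. Since $\sum e_t^2\lesssim1$, only $O(1)$ indices have $e_t>\nu_1$. Summing (8) over dyadic levels gives
$$t\lesssim e_t^{\beta-1}\log(1/e_t)\quad\text{whenever }0<e_t\le\nu_1.$$
Either $e_t\le t^{-1/(1-\beta)}$, or $\log(1/e_t)\lesssim\log t$. In both cases $e_t\lesssim(\log t/t)^{1/(1-\beta)}$.

The distance bound follows from (7). The length is finite because $|z_{t+1}-z_t|\le C_1e_t$ and $1/(1-\beta)>1$. ∎

### B.3 Proof of Lemma 1

The estimates for PP and KM are classical. Those for EG and OG are the residual estimates of Cai et al. (2022), with the remainder terms retained. Convergence of LA for $k=2$ was shown by Pethick et al. (2023).

**PP.** Take $v_{t+1}=(z_t-z_{t+1})/\gamma$, $\lambda=\gamma$ and $e_t=|v_t|$. Monotonicity gives $\langle v_t-v_{t+1},v_{t+1}\rangle\ge0$, so $|v_{t+1}-v_t|^2\le\Delta_t$. It also gives $|z_{t+1}-\zeta|^2+\gamma^2|v_{t+1}|^2\le|z_t-\zeta|^2$. These imply (D1)–(D3).

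**KM.** Take $v_t=A(z_t)$, $\lambda=\alpha$ and $e_t=|v_t|$. Since $A$ is $\frac12$-cocoercive,
$$\tfrac{1-\alpha}\alpha|v_{t+1}-v_t|^2\le\Delta_t,\qquad|z_{t+1}-\zeta|^2+\alpha(1-\alpha)|v_t|^2\le|z_t-\zeta|^2.$$

**EG and OG.** Rescale $F$ so that $\gamma=1$ and its Lipschitz constant is $\ell=\gamma L$. Put
$$a=z_t-y_t,\quad b=y_t-z_{t+1},\quad g_t=F(z_t)-G_t,\quad q=F(z_{t+1})-F(y_t).$$
Then $|q|\le\ell|b|$. For EG, $g_t=0$, and for OG, $g_{t+1}=q$.

Let $v_0=F(z_0)$ and $v_{t+1}=a+b+q$. By the projection steps, $v_t-F(z_t)\in N_D(z_t)$ for all $t$, and $a-G_t\in N_D(y_t)$. So the following four quantities are nonnegative:
$$\langle v_t-F(z_t),a\rangle,\quad\langle a-G_t,b\rangle,\quad\langle F(z_{t+1})-v_{t+1},a+b\rangle,\quad\langle F(z_t)-F(z_{t+1}),a+b\rangle.$$
Their sum is $\langle v_t,a\rangle+\langle a+g_t,b\rangle-\langle v_{t+1},a+b\rangle$. Expanding it into squares gives
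$$|v_{t+1}|^2\le|v_t|^2-|v_t-a|^2-|b|^2+|q|^2+2\langle g_t,b\rangle.$$

Set $e_t^2=|v_t|^2+3|g_t|^2$. For OG, use $2\langle g_t,b\rangle\le2|g_t|^2+\frac12|b|^2$. In both cases,
$$\Delta_t\ge|v_t-a|^2+|g_t|^2+c|b|^2,$$
with $c=1-\ell^2$ for EG and $c=\frac12-4\ell^2$ for OG. This gives (D1) with $\lambda=1$, (D2), and $|a|\le2e_t$.

Finally, the standard extragradient inequality gives
$$|z_{t+1}-\zeta|^2\le|z_t-\zeta|^2-|a|^2+|F(y_t)-G_t|^2.$$
Since $|F(y_t)-G_t|\le\ell|a|+|g_t|$ and $|a|^2\ge\frac12|v_t|^2-\Delta_t$, (D3) follows.

**LA.** Put $\lambda=\alpha k\gamma$ and $v_t=F(z_t)$. For vectors $a_0,\dots,a_{k-1}$ with mean $\bar a$, let
$$m(a)=\frac1k\sum_j|a_j|^2,\qquad\Phi(a)=(1-\alpha)k|\bar a|^2-m(a).$$
We use two observations. First, suppose that $\langle a_j,x-\gamma\sum_{i<j}a_i\rangle\ge0$ for all $j$. Summing over $j$ gives
$$2\langle\bar a,x\rangle-\lambda|\bar a|^2\ge\gamma\Phi(a).\tag{13}$$
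Second, the path Laplacian has spectral gap $4\sin^2(\pi/2k)\ge4/k^2$, so $m(a)-|\bar a|^2\le\frac k4\sum_j|a_{j+1}-a_j|^2$. By (1), there are $c,c'>0$ such that
$$|a_{j+1}-a_j|\le\gamma L|a_j|+\epsilon\ \text{ for all }j\quad\Longrightarrow\quad\Phi(a)\ge c\,m(a)-c'\epsilon^2.\tag{14}$$

Let $f_j^t=F((I-\gamma F)^jz_t)$, so that $f_0^t=v_t$ and $z_{t+1}=z_t-\lambda\bar f^t$. The sequence $f^t$ satisfies (14) with $\epsilon=0$. Hence $|v_t|\le k|\bar f^t|\lesssim|v_t|$. By monotonicity, it also satisfies (13) with $x=z_t-\zeta$. This gives
$$|z_t-\zeta|^2-|z_{t+1}-\zeta|^2\ge\lambda\gamma c\,m(f^t)\gtrsim|v_t|^2.$$
So (D3) holds, the orbit is bounded, and $\sum|v_t|^2<\infty$.

Let $H$ be the Jacobian of $F$ at $z_t$, and let $\delta_j=f_j^t-f_j^{t+1}$. All points of cycles $t$ and $t+1$ lie within $O(|v_t|)$ of $z_t$. By Taylor's theorem, $f_{j+1}-f_j=-\gamma Hf_j+O(|v_t|^2)$ in both cycles. Therefore $(\delta_j)$ and $(Hf_j^t)$ satisfy (14) with $\epsilon=O(|v_t|^2)$.

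By monotonicity, (13) applies to $\delta$ with $x=\lambda\bar f^t$. Its left side is then $\lambda(|\bar f^t|^2-|\bar f^{t+1}|^2)$. So for some $C_2,c_2>0$,
$$|\bar f^{t+1}|^2\le(1+C_2|v_t|^2)|\bar f^t|^2-c_2\,m(\delta).$$
Define
$$e_t^2=k^2|\bar f^t|^2\exp\Big((C_2+1)\sum_{s\ge t}|v_s|^2\Big).$$
Then $|v_t|\le e_t\lesssim|v_t|$, which gives (D2), and $\Delta_t\gtrsim m(\delta)+|v_t|^4$.

It remains to check (D1). We have $v_t-v_{t+1}=\delta_0=\lambda H\bar f^t+O(|v_t|^2)$. By (14) for $(Hf_j^t)$,
$$|\bar f^t-v_t|^2\lesssim m(Hf^t)+|v_t|^4\lesssim|H\bar f^t|^2+|v_t|^4\lesssim m(\delta)+|v_t|^4\lesssim\Delta_t.$$
Since also $|\delta_0|^2\le k\,m(\delta)$, (D1) follows. ∎

## C Missing Proofs of Section 4

### C.1 Proof of Proposition 1

The upper bound is Theorem 2, whose constants are uniform because all orbits have the same limit.

For the lower bound, choose $\nu\asymp T^{-1/(1-\beta^\star)}$ with $\gamma\nu T\le\phi(\nu)/2$. Start from a point with $\operatorname{res}(z_0)\le\nu$ and $|z_0-z^\star|=\phi(\nu)$. Every step has length at most $\gamma\nu$, so
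$$\phi(\operatorname{res}(z_T))\ge|z_T-z^\star|\ge\phi(\nu)/2.$$
Since $\phi(\nu)\sim c\nu^{\beta^\star}$, we get $\operatorname{res}(z_T)\gtrsim\nu$. ∎

### C.2 Proof of Proposition 2

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Choose $M>0$ with $M^2\ge8\max\chi'$. For $z\in\mathbb C$ and $r=|z|$, put
$$\Psi(z)=\big(M\chi(r)/r+i\chi(r)^2\big)z.$$
In the polar frame, the symmetric part of its Jacobian is
$$\begin{pmatrix}M\chi'&r\chi\chi'\\r\chi\chi'&M\chi/r\end{pmatrix}\succeq0.$$
So $\Psi$ is monotone. Its derivatives of every positive order are bounded.

Given positive sequences with $r_{j+1}\le r_j/8$ and $\omega_{j+1}\le\omega_j/2$, define
$$F(z)=\sum_{j\ge0}\omega_jr_{j+1}\Psi(z/r_{j+1})=(a(r)+ib(r))z.$$
This field is monotone, Lipschitz and $C^1$. Its only zero is $0$, where its Jacobian vanishes. On the annulus $r_j/4\le r\le r_j$,
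$$0\le a\le8M\omega_jr_{j+1}/r_j,\qquad\omega_j\le b\le2\omega_j.$$

PP satisfies $|z_t|=|1+a+ib|\,|z_{t+1}|$, with $a,b$ evaluated at $|z_{t+1}|$. So $|z_t|$ decreases to $0$, consecutive ratios tend to $1$, and each step reduces $\log|z_t|$ by at most $a+b^2/2$. For large $j$, the annulus therefore contains
$$n_j\gtrsim\big(\omega_jr_{j+1}/r_j+\omega_j^2\big)^{-1}$$
iterates. At each of them, the residual and the length of the preceding step are at least $\omega_jr_j/4$.

*Part 1.* Take $r_0=1/8$, $r_{j+1}=r_j^3$ and $\omega_j=e^{-1/r_{j+1}}$. Then $\sum_j\omega_jr_{j+1}^{1-n}<\infty$ for every $n$, so $F$ is $C^\infty$. Moreover $n_j\omega_jr_j\gtrsim1/r_j\to\infty$, which proves both claims.

*Part 2.* Take $r_0$ small, $r_{j+1}=r_j^{1/\beta}$ and $\omega_j=r_j^{1/\beta-1}$. For $2r_{j+1}\le r\le2r_j$, we have $b(r)\ge\omega_j\ge(r/2)^{1/\beta-1}$. So $|F(z)|\gtrsim|z|^{1/\beta}$ near $0$, and $\beta$ is an error-bound exponent.

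The last time $T$ spent in the $j$-th annulus satisfies $T\gtrsim n_j\gtrsim\omega_j^{-2}$. Hence
$$|z_T|\ge r_j/4\gtrsim T^{-\beta/(2-2\beta)},\qquad|F(z_T)|\gtrsim r_j^{1/\beta}\gtrsim T^{-1/(2-2\beta)}.\qquad∎$$
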